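# Learning Hyper-Rectangles by Paying Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer, Long and Srinivasan proved that axis-parallel rectangles in $\mathbf R^n$ can be learned efficiently from $O\big(\frac{n^2r^2}{\epsilon^2}\log\frac n\delta\big)$ examples, each consisting of $r$ independent instances and one label. We give a short, elementary proof of this theorem, which also lowers $n^2$ to $n$. The faces of the hypothesis move inward in turn, paying a toll for each example they pass and earning a reward for each negative one. A gambler's ruin bound shows that they move far enough, and adding up the payments shows that they do not move too far. No uniform convergence theorem is needed.

**Key words and phrases.** Rectangles, PAC learning, multiple-instance learning, sample complexity, gambler's ruin, stable compression.

## 1 Introduction

In multiple-instance learning, a learner sees groups of points and is told only whether each group meets an unknown target. Dietterich, Lathrop and Lozano-Pérez [7] proposed this problem, with a rectangle as the target, to model the prediction of drug activity. Our subject is the main learning theorem of Auer, Long and Srinivasan [2, Theorem 2], which solves it when the points are drawn independently from an arbitrary distribution. We also recover their single-instance theorem. We do not treat their results on hardness and pseudorandomness.

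**(a) Learning from multiple-instance examples.** Long and Tan [12] handled product distributions. The theorem of [2] removes that restriction, using $\ell=O\big(\frac{n^2r^2}{\epsilon^2}\log\frac n\delta\big)$ examples and $O(n\ell\log\ell)$ time. Its proof estimates, for every position of every face, how much of the target lies beyond it. The estimate combines three empirical frequencies, one of which appears to a fractional power in a denominator. Most of the work goes into carrying errors through this formula and making the bounds uniform by Vapnik–Chervonenkis theory.

The simplest later treatment we know is that of Blum and Kalai [3]. They give a short reduction to learning with one-sided noise, and a more involved reduction to statistical queries that needs $\tilde O(n^2r/\epsilon^2)$ examples. Either reduction must be completed by a learner for rectangles, such as that of Kearns [11], which again works with estimates of noise-free probabilities. Simon [14] obtained nearly optimal sample bounds for one-sided noise, using an optimization problem that is often NP-hard.

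Our proof does not estimate the mass beyond any face. In outline, let $p$ be the probability that a point misses the target, and keep one point from each example. A point outside the target then has a negative label with probability $p^{r-1}$. Give each face a small purse and move it inward until the money runs out. It pays slightly less than $p^{r-1}$ for each point it removes, and earns 1 if the label is negative.

- Outside the target the game is favorable, so a face is unlikely to stop there. Thus the hypothesis lies inside the target.
- Among $m$ points the rewards total about $p^rm$, which pays for about $pm$ removals. Thus the hypothesis has nearly as much mass as the target.

These two facts imply that the error is small. The full proof needs only Hoeffding's bounds and the maximal inequality for nonnegative supermartingales. It gives $\ell=O\big(\frac{nr^2}{\epsilon^2}\log\frac n\delta\big)$ with run-time $O(n\ell\log\ell)$. This sample bound improves on [2] by a factor of $n$. Compared with [3], it is better in $n$ and worse in $r$.

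Several ingredients are borrowed. Keeping one instance per example, obtaining $p$ from the frequency of negative labels, and treating a small frequency separately all come from [2]; see also [3]. Trimming a sample one coordinate at a time goes back to Wald [16]. It also appears in the peeling method of Friedman and Fisher [8], and Sadigurschi and Stemmer [13] use it to obtain linear dependence on the dimension in private learning. A purse is a one-sided sequential test [17], and the ruin estimate is classical. Our contribution is to combine these so that one count of tolls and rewards replaces the face-by-face estimates.

**(b) Learning from single-instance examples.** To pass from counts to probabilities we prove a bound for stable compression (Lemma 5). Bounds of this kind are known [4, 5, 9]. Our proof uses the hold-out idea of Bousquet, Hanneke, Moran and Zhivotovskiy [4], with the held-out set chosen at random in the manner of Clarkson and Shor [6]. The lemma also shows at once that $1.6(2n+\ln\frac1\delta)/\epsilon$ examples suffice when $r=1$. This implies [2, Theorem 7], where the constant is $e$. Essentially the same improved constant is known in scenario optimization [1].

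## 2 Definitions

Let $f_1,\dots,f_{2n}$ be the functions $\vec x\mapsto \pm x_i$ on $\mathbf R^n$. The class $\mathrm{BOXES}_n$ of axis-parallel rectangles consists of the sets
$$B=\{\vec x: f_k(\vec x)\le b_k \text{ for } k=1,\dots,2n\}.$$
Time is measured on a unit cost RAM. Like the algorithm of [2], ours computes an $r$th root. All sets and rules are taken to be measurable.

We use three textbook facts, the first two due to Hoeffding [10].

- If $z\in\{0,1\}$ has mean $u$, then for all $t\ge0$,
$$\mathbf E\,e^{-tz}=1-u+ue^{-t}\le e^{-tu+t^2/8}. \tag{1}$$
- The average of $m$ independent bits exceeds its expectation by more than $\tau$ with probability at most $e^{-2\tau^2m}$. The same bound holds for falling short by more than $\tau$.
- A nonnegative supermartingale that starts at 1 reaches a level $c>0$ with probability at most $1/c$ (Ville's inequality [15]).

## 3 Learning from multiple-instance examples

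Fix a target $B\in\mathrm{BOXES}_n$ and a distribution $D$ on $\mathbf R^n$. An *$r$-instance example* consists of $r$ independent draws from $D$ and a label $y$, which is 1 if at least one draw lies in $B$ and 0 otherwise. A hypothesis $H\subseteq\mathbf R^n$ assigns labels in the same way. Its error $\mathbf{er}(H)$ is the probability that it mislabels a fresh example.

**Definition 1** An algorithm *learns $\mathrm{BOXES}_n$ from $r$-instance examples with sample complexity $\ell(n,r,\epsilon,\delta)$* if the following holds for all $B$, all $D$ and all $0<\epsilon,\delta\le1$. Given $\epsilon$ and at least $\ell(n,r,\epsilon,\delta)$ independent examples, it outputs $H$ with $\Pr(\mathbf{er}(H)\ge\epsilon)<\delta$.

**Theorem 2** *A deterministic algorithm learns $\mathrm{BOXES}_n$ from $r$-instance examples with sample complexity*
$$\frac{256\,nr^2}{\epsilon^2}\ln\frac{6n}{\delta}+2 .$$
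*On $\ell$ examples it takes $O(n\ell\log\ell)$ time.*

### 3.1 The algorithm

Replace each example by the pair $(\vec x,z)$, where $\vec x$ is its first instance and $z=1-y$ is its *reward*. Let $p=1-D(B)$. The reward is 1 exactly when all $r$ instances miss $B$, so
$$\Pr(z=1)=p^r,\qquad \Pr(z=1\mid\vec x)=p^{r-1}\ \text{ for }\vec x\notin B. \tag{2}$$
Put
$$m=\lfloor\ell/2\rfloor,\qquad \tau=\frac{\epsilon}{16r},\qquad K=\frac{\tau m}{2n}.$$

Let $\hat q$ be the average reward of the first $m$ pairs. If $\hat q\le\epsilon/2$, return $\mathbf R^n$. Otherwise define an estimate $a$ of $p$ and the *toll* $\theta$ by
$$a=(\hat q-\tau)^{1/r},\qquad\theta=a^{r-1}-\tau,$$
and run the following *sweep* on the list $L$ of the next $m$ pairs.

```
for k := 1 to 2n do                                   (round k)
    purse := K
    while purse ≥ 0 do
        if L is empty then return H := ∅
        remove from L the earliest pair (x,z) that maximizes f_k(x)
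        purse := purse + z − θ
        c_k := f_k(x)
return H := { x : f_k(x) ≤ c_k for all k }
```

Each round needs one sort of $L$, so the run-time is $O(n\ell\log\ell)$.

### 3.2 Analysis of the algorithm

We first study the sweep on $m$ independent pairs, with $K$ and $\theta$ held fixed. The next two lemmas correspond to the two facts in the introduction.

**Lemma 3** *If $\theta\le p^{r-1}-\tau$, then $\Pr(H\not\subseteq B)\le 2n\,e^{-8\tau K}$.*

**Proof:** If $H\not\subseteq B$, then some round $k$ ends with $c_k>b_k$. Fix $k$, and condition on all $m$ points and on the run before round $k$. That run has read only the rewards of removed pairs. Hence the remaining rewards are still independent, with their original distributions given their points.

Round $k$ first meets the remaining pairs with $f_k(\vec x)>b_k$, in an order that is now fixed. Let $z_1,z_2,\dots$ be their rewards. Their points lie outside $B$, so by (2) each $z_i$ has mean at least $\theta+\tau$. Taking $t=8\tau$ in (1) gives $\mathbf E\,e^{8\tau(\theta-z_i)}\le1$. Thus
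$$M_s=\exp\Big(8\tau\sum_{i\le s}(\theta-z_i)\Big)$$
is a nonnegative supermartingale with $M_0=1$. The round ends with $c_k>b_k$ only if the purse becomes negative at one of these pairs, that is, only if some $M_s>e^{8\tau K}$. By Ville's inequality this has probability at most $e^{-8\tau K}$. Now sum over $k$. □

**Lemma 4** *Let $Z$ be the sum of all $m$ rewards and $R$ the number of pairs removed. If $\theta\le1$, then $\theta R\le Z+2n(K+1)$.*

**Proof:** The purse never falls below $-1$, so the tolls paid in a round exceed its rewards by at most $K+1$. No reward is collected twice. □

We still have to relate $R$ to the mass outside $H$. Consider a rule that, given any finite list, marks some entries and outputs a set $E$. Call the rule *stable* if no unmarked entry lies in $E$, and deleting any collection of unmarked entries leaves $E$ unchanged.

The sweep is stable if we mark the removed pairs and take $E=\{(\vec x,z):\vec x\notin H\}$. Indeed, a pair that is never removed satisfies $f_k(\vec x)\le c_k$ for all $k$, and deleting such pairs changes no step of the run.

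**Lemma 5** *Apply a stable rule to $m$ independent draws from a distribution $P$, and let $R$ be the number of marked entries. For all $j,t\ge0$ and $u\in[0,1]$,*
$$\Pr\big(R\le j\text{ and }P(E)\ge u\big)\le e^{tj}(1-u+ue^{-t})^m. \tag{3}$$
*In particular, $\Pr\big(R\le j\text{ and }P(E)\ge j/m+\tau\big)\le e^{-2\tau^2m}$.*

**Proof:** Keep each entry independently with probability $e^{-t}$, and let $T$ be the set of positions discarded. Let $F$ be the event in (3), and let $G$ be the event that every marked entry is kept. Conditioning on the list gives
$$\Pr(F\cap G)\ge e^{-tj}\Pr(F).$$

Let $E'$ be the output of the rule on the kept entries. On $F\cap G$ we have $E'=E$, so $P(E')\ge u$ and every discarded entry misses $E'$. Given $T$ and the kept entries, the set $E'$ is fixed and the discarded entries are independent draws from $P$. Therefore
$$\Pr(F\cap G)\le\mathbf E\,(1-u)^{|T|}=(1-u+ue^{-t})^m .$$
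This proves (3). For the last claim take $u=j/m+\tau$ and $t=4\tau$, and apply (1). If this $u$ exceeds 1, the event is empty. □

**Proof of Theorem 2:** The sample size ensures that $m>\frac{n}{2\tau^2}\ln\frac{6n}{\delta}$, and hence that $K\ge1$. Write $\gamma=e^{-2\tau^2m}$.

Except with probability $2\gamma$, the first $m$ pairs give $|\hat q-p^r|\le\tau$. Fix such pairs. If the algorithm returns $\mathbf R^n$, its error is $p^r\le\epsilon/2+\tau<\epsilon$. Otherwise $\hat q>8r\tau$, and so
$$7r\tau\le a^r\le p^r\le a^r+2\tau. \tag{4}$$
In particular $a\le p$, so $\theta\le p^{r-1}-\tau$ and Lemmas 3 and 4 apply.

Except with probability $\gamma$, we have $Z\le(p^r+\tau)m\le(a^r+3\tau)m$. Since $2n(K+1)\le2\tau m$, Lemma 4 then gives
$$a^{r-1}R=\theta R+\tau R\le Z+3\tau m\le(a^r+6\tau)m .$$
Apply Lemma 5 with $j=(a+6\tau/a^{r-1})m$. Outside a further event of probability at most $\gamma$,
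$$1-D(H)\le a+\frac{6\tau}{a^{r-1}}+\tau\le a\Big(1+\frac{7\tau}{a^r}\Big).$$
By (4) and the inequality $e^s\le1+2s$ for $0\le s\le1$, it follows that
$$(1-D(H))^r\le a^re^{7r\tau/a^r}\le a^r+14r\tau<p^r+\epsilon .$$

Finally, Lemma 3 gives $H\subseteq B$ except with probability $2ne^{-4\tau^2m/n}$. In that case $H$ mislabels exactly those examples that miss $H$ but meet $B$, so
$$\mathbf{er}(H)=(1-D(H))^r-p^r<\epsilon .$$
The exceptional events have total probability at most
$$4\gamma+2ne^{-4\tau^2m/n}\le6ne^{-2\tau^2m/n}<\delta. \qquad\square$$

## 4 Learning from single-instance examples

Now let $r=1$. The *closure algorithm* returns the smallest box $H$ containing the positive examples, or $\emptyset$ if there are none.

**Theorem 6** *The closure algorithm learns $\mathrm{BOXES}_n$ from single-instance examples with sample complexity $1.6\,(2n+\ln\frac1\delta)/\epsilon$. On $\ell$ examples it takes $O(n\ell)$ time.*

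**Proof:** For each $k$, mark a positive example that maximizes $f_k$, if there is one. This takes $O(n\ell)$ time and determines $H$. Since $H\subseteq B$, the error is $D(E)$ for $E=B\setminus H$. No example lies in $E$, and deleting unmarked examples does not change $H$, so the rule is stable. Taking $j=2n$, $u=\epsilon$ and $t=1$ in (3) gives
$$\Pr(\mathbf{er}(H)\ge\epsilon)\le\exp\big(2n-(1-1/e)\epsilon\ell\big)<\delta,$$
because $1.6\,(1-1/e)>1$. □
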